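# UNDECIDABILITY OF KUHN–TUCKER REGULARITY FOR HOLOMORPHIC OBJECTIVES AND OF THE KOHN–NIRENBERG SUPPORT PROBLEM

Claude

*Autonomous unpublished manuscript*

The subject of this paper is the problem

(P) *Minimize* $\operatorname{Re} f(z)$ *subject to* $g(z,\bar z)\in S$,

near a feasible point, taken to be the origin of $\mathbf C^N$. The polyhedral cone $S$ and the polynomial map $g$ are given over $\mathbf Q(i)$, and $f$ is holomorphic.

Kuhn–Tucker theorems in complex space go back to Abrams and Ben-Israel [2], and Duca [8] compared seven constraint qualifications under which they hold. The natural end of such a list is the weakest qualification, which holds exactly when the multiplier rule is valid for every objective. For differentiable objectives it was identified by Gould and Tolle [9], and an algorithm can test it on polynomial constraints.

We prove that no such test exists for holomorphic objectives. According as these are polynomials, germs at the origin or entire functions, validity of the multiplier rule is $\Pi^0_1$-complete, $\Pi^0_2$-complete or $\Pi^1_1$-complete. This holds already for holomorphic constraints of degree at most two in a bounded number of variables (Theorem 2).

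Our second result concerns smoothly bounded feasible sets. A *support function* is a nonconstant holomorphic germ for which the origin is a local minimum point of (P), not necessarily a strict one. Strongly pseudoconvex boundary points always have one. Kohn and Nirenberg [11] found a pseudoconvex point of finite type which has none. For the subsequent work on criteria and consequences, see [10], [12], [14]. We prove that, in a sufficiently high fixed dimension, no algorithmic criterion exists. The existence of a support function is $\Sigma^0_2$-complete for germs of real algebraic hypersurfaces which are strongly pseudoconvex outside the origin (Theorem 3).

There are four sections. Section 1 fixes the notation and gives the upper complexity bounds. Section 2 turns linear differential systems into reality conditions on holomorphic functions. Section 3 treats constraint qualifications, and Section 4 support functions.

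## 1. Notation and Auxiliary Results

We write $a\cdot b=\sum a_lb_l$ and $\langle a,b\rangle=a\cdot\bar b$. The unit vectors are $e_l$, and $\mathbf 1=(1,\dots,1)$. The Levi form of $\rho$ is $\mathcal L\rho(\xi)=\sum\rho_{z_j\bar z_l}\xi_j\bar\xi_l$. The letters $c,C$ denote positive constants which may change from line to line, and $0\in\mathbf N$.

Since $S$ is an intersection of half-spaces, the constraints can be written $\operatorname{Re}g_k\ge0$. Let $Y$ be the feasible set. In real notation, the Kuhn–Tucker conditions (41)–(42) of [8] read

$$d(\operatorname{Re}f)(0)\in\mathcal K:=\Big\{\sum_k\lambda_k\,d(\operatorname{Re}g_k)(0)\ :\ \lambda_k\ge0,\ \lambda_k\operatorname{Re}g_k(0)=0\Big\}.\tag{1}$$

The cone $\mathcal K$ is closed. Objectives are normalized by $f(0)=0$.

Let $\mathcal P$, $\mathcal O$ and $\mathcal E$ denote the holomorphic polynomials, the holomorphic germs at $0$ and the entire functions. Let $\mathcal A$ denote the analytic germs $f(z,\bar z)$.

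DEFINITION 1. *The constraints are $\mathcal F$-regular if* (1) *holds for every $f\in\mathcal F$ for which $0$ is a local minimum point of* (P).

A constraint qualification for $\mathcal F$ is thus any condition which implies $\mathcal F$-regularity.

A set is $\Sigma^0_1$, respectively $\Sigma^0_2$, if it is defined by a decidable condition preceded by integer quantifiers $\exists$, respectively $\exists\forall$. It is $\Sigma^1_1$ if it is defined by an arithmetical condition preceded by an existential quantifier over integer sequences. The classes $\Pi$ consist of the complements. Completeness refers to computable many-one reductions. Complete sets of all these classes are undecidable.

LEMMA 1. (i) *The first-order theory of the real field is decidable.*

(ii) *Every recursively enumerable relation on $\mathbf N$ is a projection of the set of zeros in natural numbers of an integer polynomial.*

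(iii) *If $W_e$ is the $e$-th recursively enumerable set, then $\{e:W_e\ne\emptyset\}$ is $\Sigma^0_1$-complete and $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete.*

(iv) *There are uniformly computable trees $T_e$ of finite sequences of natural numbers such that $\{e:T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete.*

For (i) see [17], for (ii) see [6], and for (iii) and (iv) see [15].

LEMMA 2. *Failure of $\mathcal P$-, $\mathcal O$- and $\mathcal E$-regularity is $\Sigma^0_1$, $\Sigma^0_2$ and $\Sigma^1_1$ respectively. The existence of a support function is $\Sigma^0_2$.*

*Proof.* The existence of a polynomial counterexample of given degree is decidable by Lemma 1 (i). An entire counterexample is a sequence of coefficients subject to arithmetical conditions.

A counterexample in $\mathcal O$ exists if and only if, for some integer $\nu\ge1$, there is a series $f=\sum_{a\ne0}f_az^a$ such that

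$$|f_a|\le\nu^{|a|},\qquad \operatorname{dist}\big(d(\operatorname{Re}f)(0),\mathcal K\big)\ge\tfrac1\nu,\qquad \operatorname{Re}f\ge0\ \text{ on }\ Y\cap\{\max|z_l|\le\tfrac1{2\nu}\}.$$

Fix $\nu$. By compactness, such a series exists if and only if, for every $p\ge1$, a polynomial of degree at most $p$ satisfies these conditions with the last one weakened to $\operatorname{Re}f\ge-\sum_{|a|>p}2^{-|a|}$. For given $\nu$ and $p$ this is decidable. For support functions, replace the distance condition by $\max_{|a|\le\nu}|f_a|\ge1/\nu$ and take $p\ge\nu$. ∎

## 2. Differential Systems and Reality Conditions

A *differential system* is a finite system $\sum_a C_a(x)\partial^aU=b(x)$ whose coefficients and right side are polynomials over $\mathbf Q$. Its *format* consists of the numbers of variables, unknowns and equations, together with bounds for the order and the degrees.

The next lemma uses Euler operators $\theta_l=x_l\partial_l$, for which $p(\theta)x^a=p(a)x^a$. This way of encoding Diophantine equations is that of Denef and Lipshitz [7]. For polynomial solutions see also [1].

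LEMMA 3. *For $\mathcal F=\mathcal P,\mathcal O,\mathcal E$ there is a computable sequence of differential systems $\mathfrak D_e$ of fixed format such that $\{e:\mathfrak D_e\text{ is solvable in }\mathcal F\}$ is complete for $\Sigma^0_1,\Sigma^0_2,\Sigma^1_1$ respectively. For $\mathcal F=\mathcal O$ this set is $\{e:W_e\text{ is finite}\}$, and every $\mathfrak D_e$ has a formal solution.*

*Proof.* Choose an integer polynomial $p_e(a)=p(e,a_1,\dots,a_d)$ such that $W_e$ is the set of first coordinates of the zeros of $p_e$ in $\mathbf N^d$.

(i) For $\mathcal P$ take

$$p_e(\theta)U=0,\qquad U+\sum_l(1-x_l)V_l=1.$$

If $p_e(a)=0$, there is a solution with $U=x^a$. If $p_e$ has no zero, then $U=0$, and the second equation fails at $x=\mathbf 1$.

(ii) For $\mathcal O$ add a variable $t$ and take

$$\prod_l(1-x_l)\,\big[(1-t\theta_1)U+p_e(\theta)V\big]=1.$$

The bracket must equal $\sum_ax^a$. A formal solution is

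$$U=\sum_{p_e(a)=0}\frac{x^a}{1-a_1t},\qquad V=\sum_{p_e(a)\ne0}\frac{x^a}{p_e(a)},$$

and it converges if $W_e$ is finite. In every solution, the coefficient of $x^a$ in $U$ is $1/(1-a_1t)$ whenever $p_e(a)=0$. If $W_e$ is infinite, these coefficients have no common disc of convergence, so $U\notin\mathcal O$.

(iii) For $\mathcal E$, number the finite sequences, giving the root the number $0$. Choose a new polynomial such that $p_e(\alpha,\beta,a)=0$ is solvable in $a\in\mathbf N^d$ exactly when $\beta\in T_e$ is a child of $\alpha$.

Use scalar variables $t,x,y,u_1,\dots,u_d$, and put $\kappa=1+t\partial_t$. For operators $D_l$, let $F\equiv F'\bmod(D_1,D_2,\dots)$ stand for the equation $F-F'=\sum D_lH_l$ with new unknowns $H_l$. The system is

$$\partial_yV=\partial_{u_l}V=0,\qquad \partial_x\tilde V=\partial_{u_l}\tilde V=0,\qquad V\equiv\tilde V\bmod(x-y),\qquad V\equiv1\bmod(t),$$

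$$p_e(\theta_x,\theta_y,\theta_u)E=0,$$

$$E\equiv V\bmod(y-\kappa,u_1-\kappa,\dots,u_d-\kappa),$$

$$E\equiv\partial_t\tilde V\bmod(x-1,u_1-\kappa,\dots,u_d-\kappa).$$

For an entire solution write $V=\sum V_k(x)t^k$ and $E=\sum E_kt^k$. Then $V_0=1$ and

$$V_k(x)=E_k\big(x,k+1,(k+1)\mathbf 1\big),\qquad (k+1)V_{k+1}(y)=E_k\big(1,y,(k+1)\mathbf 1\big).\tag{2}$$

In $E_k(x,y,(k+1)\mathbf 1)=\sum c_{\alpha\beta}x^\alpha y^\beta$, only pairs with $\beta\in T_e$ a child of $\alpha$ occur. If $x^\alpha$ occurs in $V_k$, then some $c_{\alpha\beta}\ne0$. Since $\beta$ has only one parent, $y^\beta$ occurs in $V_{k+1}(y)$. Starting from $V_0=1$, we obtain an infinite branch.

Conversely, let $0=\alpha_0,\alpha_1,\dots$ be a branch, and let $p_e(\alpha_k,\alpha_{k+1},a^{(k)})=0$. Put $c_0=1$, $c_{k+1}=c_k(k+1)^{-\alpha_{k+1}-1}$ and

$$V_k=c_kx^{\alpha_k},\qquad E_k=c_kx^{\alpha_k}\Big(\frac y{k+1}\Big)^{\alpha_{k+1}}\Big(\frac u{k+1}\Big)^{a^{(k)}}.$$

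Then (2) holds. Moreover $|V_k|,|E_k|\le1/k!$ for $|x|\le k$ and $|y|,|u_l|\le k+1$, so $V$, $E$ and $\tilde V=V(t,y)$ are entire. Apart from $(V-1)/t$, the auxiliary unknowns have as $t^k$-coefficients the divided differences of $V_k$ and $E_k$ obtained by substituting one variable at a time. On a fixed polydisc these are bounded by $2/k!$ for large $k$; for the divisors $x-1$ and $x-y$, apply the maximum principle on $|x|\le k$. Thus the auxiliary unknowns are entire too. ∎

Let $\omega=(3+4i)/5$. It has modulus one and is not an algebraic integer, so $\omega^p$ is not real for any integer $p\ne0$. For $k\in\mathbf Z^n$ put

$$L_k=\{x\in\mathbf C^n:\omega^{-k_l}x_l\in\mathbf R\text{ for all }l\}.$$

We use only the indices in

$$\Lambda=\{0,\ 2\cdot\mathbf 1\}\cup\{4l\,\mathbf 1+e_l,\ (4l+2)\mathbf 1\ :\ 1\le l\le n\}.$$

Distinct elements of $\Lambda$ differ in every coordinate, so the corresponding spaces $L_k$ meet only at $0$.

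DEFINITION 2. *A reality system with exponent $K\ge1$ is a list of conditions*

$$A_j(x)\cdot G(x)+x_n^Kb_j(x)\in\mathbf R\quad\text{for }x\in L_{k(j)}\text{ near }0,\qquad j=1,\dots,\mu,\tag{3}$$

*on an unknown $G=(G_1,\dots,G_r)$. Here $A_j\in\mathbf Q(i)[x]^r$, $b_j\in\mathbf Q(i)[x]$, $k(j)\in\Lambda$, and $b_j=0$ unless $k(j)=0$.*

The following reduction combines two known devices. One is the replacement of derivatives by equations with separated variables, familiar from Artin approximation (compare [3]). The other is the composition of reflections (compare [13]). Rond [16] used a functional equation in a related way to construct transcendental maps between real algebraic manifolds.

LEMMA 4. *From a differential system $\mathfrak D$ one can compute data $A_j,b_j,k(j)$ with the following properties, for every $K\ge1$ and $\mathcal F\in\{\mathcal P,\mathcal O,\mathcal E\}$.*

a) *If* (3) *is solvable in $\mathcal F$, so is $\mathfrak D$.*

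b) *If $\mathfrak D$ is solvable in $\mathcal F$, or formally, then* (3) *has a solution of the same kind divisible by $x_n^K$.*

*The numbers $n\ge3,r,\mu,k(j)$ and a bound for the degrees depend only on the format of $\mathfrak D$.*

*Proof.* Let $\mathfrak D$ have variables $x_1,\dots,x_{n-2}$. Add $\tau=x_{n-1}$ and $x_n$. Multiply the right side by $x_n^K$, and require the unknowns to be independent of $\tau$. A solution of $\mathfrak D$, multiplied by $x_n^K$, solves the new system. Conversely, the coefficient of $x_n^K$ in a solution of the new system solves $\mathfrak D$.

After adding unknowns for the derivatives, we have linear identities with polynomial coefficients, independence requirements, and relations $U'=\partial_lU$ with $l\le n-2$. We convert these in three steps.

1°. For $U,U'$ independent of $\tau$, the relation $U'=\partial_lU$ holds if and only if

$$\tilde U-U=(\tau-x_l)U'+(\tau-x_l)^2H$$

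for some $H$ and some $\tilde U$ independent of $x_l$. Indeed, setting $x_l=\tau$ shows that $\tilde U$ is $U$ with $x_l$ replaced by $\tau$, and the identity is then Taylor's formula.

2°. Put $\sigma_kF(x)=\overline{F(\omega^{2k}\bar x)}$, where $\omega^{2k}$ acts coordinatewise. On $L_k$ we have $\sigma_kF=\bar F$. By the identity theorem, $H=\sigma_kF$ if and only if $F+H$ and $i(F-H)$ are real on $L_k$. Also

$$\sigma_{k'}\sigma_kF(x)=F(\omega^{2(k-k')}x).\tag{4}$$

As $\omega$ is not a root of unity, $F$ is independent of $x_l$ if and only if

$$\sigma_0\,\sigma_{4l\mathbf 1+e_l}F=\sigma_{2\cdot\mathbf 1}\,\sigma_{(4l+2)\mathbf 1}F.$$

With three new unknowns, this is a list of homogeneous reality conditions.

3°. An identity $E=0$ holds if and only if $E$ and $iE$ are real on $L_0=\mathbf R^n$.

All the operations which produce the new unknowns preserve $\mathcal F$ and divisibility by $x_n^K$. They also apply to formal series, reality being understood degree by degree. ∎

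## 3. Four Kinds of Regularity in Complex Space

THEOREM 1. (i) *$\mathcal A$-regularity is decidable.*

(ii) *Suppose that $0$ is a strict local minimum point of* (P) *for at least one $\varphi\in\mathcal O$. Then $\mathcal P$-, $\mathcal O$- and $\mathcal E$-regularity coincide, and one algorithm decides them for all such constraints.*

*Proof.* (i) A real linear form $\lambda$ is the differential of a locally minimized $\operatorname{Re}f$, $f\in\mathcal A$, exactly when $\lambda(z)+C\|z\|^2\ge0$ on $Y$ near $0$ for some $C$. Apply Lemma 1 (i).

(ii) By the Łojasiewicz inequality, $\operatorname{Re}\varphi\ge c\|z\|^\nu$ on $Y$ near $0$ for some integer $\nu$. Truncating, we may take $\varphi$ to be a polynomial of degree at most $\nu$. Such a $\nu$ can be found by search, using Lemma 1 (i). Let $f\in\mathcal O$ be a counterexample to regularity, with Taylor polynomial $f_\nu$ of degree $\nu$. Since $\mathcal K$ is closed, $f_\nu+\varepsilon\varphi$ is a counterexample for small $\varepsilon>0$. It therefore suffices to test polynomials of degree at most $\nu$. ∎

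THEOREM 2. *For polynomial constraints over $\mathbf Q(i)$:*

(i) *$\mathcal P$-regularity is $\Pi^0_1$-complete;*

(ii) *$\mathcal O$-regularity is $\Pi^0_2$-complete;*

(iii) *$\mathcal E$-regularity is $\Pi^1_1$-complete.*

*Each assertion remains true for constraints $\operatorname{Re}g_k(z)\ge0$ with $g_k$ holomorphic of degree at most two, the numbers of variables and constraints being bounded by a sufficiently large absolute constant.*

*Proof.* By Lemmas 2–4, it suffices to construct, from a system (3) with $K=1$, constraints which are $\mathcal F$-irregular exactly when (3) is solvable in $\mathcal F$.

*Homogenization.* Add an unknown $G_0$ and put $\tilde G=(G_0,G)$ and $\tilde A_j=(1+x_nb_j,A_j)$. Add two further conditions with $\tilde A_j=(1,0,\dots,0)$, one on $L_0$ and one on $L_{2\cdot\mathbf 1}$, and let $\mu$ now count all conditions. Consider the system

$$\tilde A_j\cdot\tilde G\in\mathbf R\quad\text{on }L_{k(j)},\qquad j=1,\dots,\mu.\tag{5}$$

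By (4), the two new conditions say that $G_0$ is a real constant. Hence a solution of (5) with $G_0\ne0$ gives the solution $G/G_0$ of (3). If (3) is solvable, Lemma 4 gives a solution of (5) with $\tilde G(0)=(1,0,\dots,0)$.

*The constraints.* Use the variables $z=(x,u,v)\in\mathbf C^n\times\mathbf C^{r+1}\times\mathbf C^\mu$. Let $V$ be the union of the complex algebraic sets

$$V'=\{u=0\},\qquad V''=\{x=0,\ u_0=0,\ v=0\},$$

$$V_j=\{(x,t\tilde A_j(x),te_j):x\in\mathbf C^n,\ t\in\mathbf C\},\qquad j=1,\dots,\mu.$$

Define $V$ by the products of the equations of these sets, with one factor from each. Put

$$\gamma_j=v_j\,(\sigma_{k(j)}\tilde A_j)(x)\cdot u.$$

We impose the equations of $V$ and require that

$$\gamma_j,\qquad v_j\gamma_j,\qquad \omega^{-k(j)_l}x_l\gamma_j\quad(1\le l\le n)$$

be real for every $j$. All this can be written as $\operatorname{Re}g_k\ge0$ with holomorphic polynomials $g_k$ of order at least two at $0$. Thus $\mathcal K=\{0\}$.

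The function $\gamma_j$ vanishes on all the listed sets except $V_j$. On $V_j$ it equals $t^2(\sigma_{k(j)}\tilde A_j\cdot\tilde A_j)(x)$. The last factor is nonzero near $x=0$ and real on $L_{k(j)}$. So, near $0$,

$$Y=V'\cup V''\cup\bigcup_j\{(x,t\tilde A_j(x),te_j):x\in L_{k(j)},\ t\in\mathbf R\}.\tag{6}$$

*The equivalence.* Let $\tilde G$ solve (5) with $\tilde G(0)=(1,0,\dots,0)$. Then $f=i\tilde G(x)\cdot u$ has $\operatorname{Re}f=0$ on (6) and $df(0)\ne0$. The constraints are therefore irregular.

Conversely, let $0$ be a local minimum point for some $f\in\mathcal F$ with $df(0)\ne0$. By the minimum principle, $f$ vanishes on the complex subspaces $V'$ and $V''$. Put $\tilde G(x)=-i\,\partial_uf(x,0,0)$. Then $df(0)=iG_0(0)\,du_0$, so $G_0(0)\ne0$. For small $x\in L_{k(j)}$, the function

$$t\mapsto\operatorname{Re}f(x,t\tilde A_j(x),te_j)$$

has a local minimum at $t=0$. Its derivative there is $-\operatorname{Im}(\tilde A_j\cdot\tilde G)(x)$, which must vanish. Hence $\tilde G$ solves (5).

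*Reduction of the degree.* Introduce a variable $y_a$ for each monomial $z^a$ with $2\le|a|\le\max\deg g_k$. For each $a$ choose $l$ with $a_l>0$ and impose $y_a=z_ly_{a-e_l}$, where $y_{e_j}$ means $z_j$. The old constraints become linear in $y$, and the new feasible set is the graph of $y=y(z)$ over $Y$. The new cone $\mathcal K$ consists of all forms $\operatorname{Re}(\lambda\cdot dy)$ with complex $\lambda$. Since $dy(0)=0$ on the graph, (1) holds for $f(z,y)$ exactly when $f(z,y(z))$ has zero differential at $0$. Regularity is therefore unchanged. The size of the construction depends only on the format of $\mathfrak D_e$. ∎

COROLLARY 1. *For $\mathcal F=\mathcal P,\mathcal O,\mathcal E$, no recursively enumerable family of $\mathcal F$-regular systems contains all $\mathcal F$-regular holomorphic quadratic systems. For $\mathcal O$ and $\mathcal E$, the same is true of the irregular systems.*

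Thus every effective list of constraint qualifications with finite, checkable certificates is incomplete for holomorphic objectives.

## 4. A Theorem on Support Functions

We now encode a reality system in one plurisubharmonic polynomial. The first step is a polynomial of Kohn–Nirenberg form with a prescribed set of zeros.

Let $z=(x,s,s')\in\mathbf C^{3n}$ and $J=\Lambda\cup\{\mathrm I,\mathrm{II}\}$. For $k\in\Lambda$ put

$$q_k=\sum_l\omega^{-2k_l}x_l^2,\qquad D_k=\|z\|^2,\qquad \delta_k=\|z\|^2(\|z\|^2-\operatorname{Re}q_k).$$

Put also

$$q_{\mathrm I}=2x\cdot s,\qquad D_{\mathrm I}=\|z\|^2+x_1s_1,\qquad \delta_{\mathrm I}=\|z\|^4-|q_{\mathrm I}|^2,$$

and define $q_{\mathrm{II}},D_{\mathrm{II}},\delta_{\mathrm{II}}$ with $s'$ in place of $s$. Each $\delta_k$ is a nonnegative quartic form, and $|D_k|\ge\|z\|^2/2$. The zero sets of the $\delta_k$ are

$$\Gamma_k=L_k\times\{0\}\times\{0\}\quad(k\in\Lambda),\qquad \Delta_{\mathrm I}=\{e^{i\theta}(\xi,\bar\xi,0)\},\qquad \Delta_{\mathrm{II}}=\{e^{i\theta}(\xi,0,\bar\xi)\},$$

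where $\theta\in\mathbf R$ and $\xi\in\mathbf C^n$. Any two of them meet only at $0$. Hence the forms $\chi_k=\prod_{k'\in J\setminus\{k\}}\delta_{k'}$ have a positive sum outside $0$.

For an integer $m$ define

$$\Psi_0=\sum_{k\in J}\chi_k\Big(|D_k|^8\|z\|^{2m}-\operatorname{Re}(D_k^8q_k^m)\Big).\tag{7}$$

For $k=\mathrm I,\mathrm{II}$ let $\Gamma_k=\{z\in\Delta_k:D_k^8q_k^m\in[0,\infty)\}$. The polynomial $\Psi_0$ is homogeneous and nonnegative, and it vanishes on every cone $\Gamma_k$, $k\in J$.

LEMMA 5. *For large $m$, $\Psi_0$ is strictly plurisubharmonic outside $0$.*

*Proof.* We have $\Psi_0=\Phi\|z\|^{2m}-\operatorname{Re}\sum\psi_kq_k^m$, where $\Phi$ and $\psi_k$ do not depend on $m$, and $\Phi>0$ outside $0$. Let $\|z\|=\|\xi\|=1$ and $\alpha=|\langle\xi,z\rangle|$. With constants independent of $m$,

$$\mathcal L(\Phi\|z\|^{2m})(\xi)\ge c\big(m+m(m-1)\alpha^2\big)-C(m\alpha+1).$$

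Each $q=q_k$ has the form $z^THz$, with $H$ symmetric and $\|H\|\le1$. Put $y=\overline{Hz}$. Then $dq(\xi)=2\langle\xi,y\rangle$, $\|y\|\le1$ and $\langle z,y\rangle=q$. Decomposing $y$ along $z$ and $z^\perp$ gives

$$|dq(\xi)|\le2\alpha+2\sqrt{1-|q|^2}.$$

Since $t^{m-1}(1-t)\le1/m$ on $[0,1]$, it follows that $|d(q^m)(\xi)|\le2m\alpha+2\sqrt m$. As $q^m$ is holomorphic, the Levi form of $\psi_kq^m$ involves no second derivative of $q^m$. Hence

$$\mathcal L\Psi_0(\xi)\ge c\big(m+m(m-1)\alpha^2\big)-C(m\alpha+\sqrt m)\ge cm-C'\sqrt m,$$

which is positive for large $m$. ∎

LEMMA 6. *Let $m$ be a large multiple of $8$. If $\varphi\in\mathcal O$, $\varphi(0)=0$ and $\operatorname{Re}\varphi\le|\varphi|^2$ on $\Gamma_{\mathrm I}$ near $0$, then $\varphi$ vanishes on $\{s'=0\}$. The same holds for $\Gamma_{\mathrm{II}}$ and $\{s=0\}$.*

*Proof.* Restrict $\varphi$ to $\{s'=0\}$ and consider its lowest homogeneous part. We must show that a homogeneous polynomial $\varphi(x,s)$ of degree $\nu\ge1$ with $\operatorname{Re}\varphi\le0$ on $\Gamma_{\mathrm I}$ is zero.

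Let $\|\xi\|^2=\frac12$ and $\tau=|\xi_1|^2\in[0,\frac12]$. The point $e^{i\theta}(\xi,\bar\xi,0)$ lies in $\Gamma_{\mathrm I}$ exactly when

$$m\theta+4\arg(1+\tau e^{2i\theta})\in\pi\mathbf Z.\tag{8}$$

The left side is odd in $\theta$, with derivative at least $m-8>0$. So the solutions $\theta$ vary continuously with $\tau$.

We claim that, for some $\tau$, the origin is interior to the convex hull of the numbers $e^{i\nu\theta}$, where $\theta$ runs over the solutions of (8).

(i) If $m\nmid\nu$, take $\tau=0$. These numbers then form a cyclic group of order at least three.

(ii) If $m\mid\nu$, let $\theta(\tau)$ be the solution at which the left side of (8) equals $m\pi/4$. Put $\beta(\tau)=\nu(\pi/4-\theta(\tau))$, so that $\beta(0)=0$. As $m\to\infty$ we have $\theta(\frac12)\to\pi/4$, and therefore

$$m\big(\tfrac\pi4-\theta(\tfrac12)\big)\to4\arctan\tfrac12>\tfrac\pi2.$$

Since $\nu\ge m$, for large $m$ there is a $\tau$ with $\beta=\beta(\tau)\in(\pi/2,\pi)$. As $\nu\pi/4\in2\pi\mathbf Z$, the solutions $0,\pm\theta(\tau)$ give the numbers $1,e^{\mp i\beta}$. This proves the claim.

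The claim persists for nearby $\tau$. For the corresponding $\xi$, the inequalities $\operatorname{Re}(e^{i\nu\theta}\varphi(\xi,\bar\xi))\le0$ force $\varphi(\xi,\bar\xi)=0$. By homogeneity this holds on an open subset of $\mathbf C^n$, so $\varphi=0$. ∎

Fix $m$ as in Lemmas 5 and 6. Put $d=\deg\Psi_0+2$ and $K=d+1$. These numbers depend only on $n$.

Consider a system (3) with this exponent $K$. After multiplying its conditions by positive rationals, we may assume that all coefficients of the $A_j$ and $b_j$ have modulus at most one. Let

$$w=(w_0,u,v)\in\mathbf C\times\mathbf C^r\times\mathbf C^\mu,\qquad Z=(z,w).$$

Define matrices by $M_k(x)v=\sum_{j:\,k(j)=k}v_jA_j(x)$ for $k\in\Lambda$, and put $M_{\mathrm I}=0$. Let

$$Q_k=(\operatorname{Im}w_0)^2+\|\operatorname{Im}v\|^2+\|u-M_kv\|^2+(\|z\|^2-\operatorname{Re}q_k)\|w\|^2\qquad(k\in\Lambda),$$

$$Q_{\mathrm I}=(\operatorname{Im}w_0)^2+\|\operatorname{Im}v\|^2+\|u\|^2+(|x_n|^2-|s_n|^2)^2\|w\|^2,$$

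$$Q_{\mathrm{II}}=|w_0|^2+\|\operatorname{Im}v\|^2+\|\operatorname{Im}u\|^2.$$

These are nonnegative quadratic forms in $w$, strictly plurisubharmonic in $w$. For $z\in\Gamma_k$, the null space of $Q_k$ is

$$E_k=\{w_0,v\text{ real},\ u=M_k(x)v\}\quad(k\ne\mathrm{II}),\qquad E_{\mathrm{II}}=\{w_0=0,\ u,v\text{ real}\}.$$

With $b=(b_1,\dots,b_\mu)$, put

$$B=x_n^{K-|\Lambda|-1}\,(|x_n|^2-|s_n|^2)\prod_{k\in\Lambda\setminus\{0\}}\frac{x_n-\omega^{2k_n}\bar x_n}{1-\omega^{2k_n}}\ b(x).$$

This polynomial has order at least $K$ at $0$. It equals $x_n^Kb$ on $\Gamma_0$, and it vanishes on $\Gamma_{\mathrm I}$ and on the other $\Gamma_k$, $k\in\Lambda$. Therefore (3) is equivalent to

$$\operatorname{Im}(M_k^TG+B)=0\quad\text{on }\Gamma_k\text{ near }0,\qquad k\in\Lambda.\tag{9}$$

Finally put $R=\|z\|^{2m+18}\sum_{k\in J}\chi_kQ_k$, in which the weights $\|z\|^{2m+18}\chi_k$ have degree $d$, and

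$$\Psi=\Psi_0+R+\operatorname{Im}(w_0^2\,B\cdot v)+C_0\|w\|^4(1+\|Z\|^2)^\ell.\tag{10}$$

LEMMA 7. *There are positive integers $C_0,\ell$, depending only on $n,r,\mu$, the $k(j)$ and the degree bound for $A_j,b_j$, such that $\Psi$ is strictly plurisubharmonic outside $Z=0$.*

*Proof.* Let $\Psi_1$ be the sum of the first three terms of (10). Let $\|z\|,\|w\|\le1$, and let $(\xi,\eta)$ be a vector split according to $(z,w)$. Uniformly in the coefficients of the system,

$$\mathcal L\Psi_1(\xi,\eta)\ge c\big(\|z\|^{d-4}\|\xi\|^2+\|z\|^d\|\eta\|^2\big)-C\big(\|z\|^{d-2}\|\xi\|^2+\|z\|^{d-1}\|\xi\|\|\eta\|+\|z\|^{d+1}\|\eta\|^2\big).$$

The second bracket is at most $2\|z\|$ times the first. So $\Psi_1$ is plurisubharmonic in a uniform neighbourhood of $0$. At points with $w=0$ and $z\ne0$, its Levi form is block diagonal and positive definite.

Regard the coefficients of the system as further variables, ranging over a compact polydisc. Let $\mathcal N$ be the closure of the set where $\mathcal L\Psi_1$ is not positive semidefinite. It is semialgebraic, and we have just seen that it misses $\{w=0\}$. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth [4, Proposition 2.6.2]. Hence, for suitable $C_0$ and $\ell\ge2$,

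$$\|\mathcal L\Psi_1\|<C_0\|w\|^4(1+\|Z\|^2)^{\ell-2}\quad\text{on }\mathcal N.$$

Let $X$ be the last term of (10). For $w\ne0$ and unit vectors,

$$\mathcal LX\ge X\,\mathcal L(\log X)\ge X(1+\|Z\|^2)^{-2}.$$

So $\mathcal L\Psi$ is positive definite wherever $w\ne0$, both on and off $\mathcal N$. On $\{w=0\}$ it equals $\mathcal L\Psi_1$. ∎

LEMMA 8. *The following are equivalent:*

(i) *system* (3) *is solvable in $\mathcal O$;*

(ii) *there is $h\in\mathcal O$ with $h(0)=0$ and $\operatorname{Re}h\le\Psi$ near $0$;*

(iii) *there is $h\in\mathcal O$ with $h(0)=0$ and $\operatorname{Re}h\le\Psi+|h|^2$ near $0$.*

*Here* (3) *is assumed to come from Lemma* 4.

*Proof.* (i) ⇒ (ii). By Lemma 4, there is a solution $G$ divisible by $x_n^K$. Put

$$h=iw_0^2\,G(x)\cdot u,\qquad T=\operatorname{Im}\big(w_0^2(G\cdot u+B\cdot v)\big).$$

Then $\Psi-\operatorname{Re}h\ge R+T+\|w\|^4$. We show that, near $0$,

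$$|T|\le C\|z\|^{K-2}\|w\|^2Q_k^{1/2}\qquad\text{for every }k\in J.\tag{11}$$

For $k=\mathrm{II}$ this follows from $|w_0|\le Q_{\mathrm{II}}^{1/2}$. For the other $k$, put $w'=(\operatorname{Re}w_0,\,M_k\operatorname{Re}v,\,\operatorname{Re}v)$. Then $\|w-w'\|\le CQ_k^{1/2}$, so $T(z,w)-T(z,w')$ satisfies the bound (11). Moreover

$$T(z,w')=(\operatorname{Re}w_0)^2\operatorname{Re}v\cdot\operatorname{Im}(M_k^TG+B).$$

If $k\in\Lambda$, the last vector vanishes on the linear space $\Gamma_k$ by (9), and its gradient is $O(\|z\|^{K-1})$. Hence it is $O(\|z\|^{K-1}\operatorname{dist}(z,\Gamma_k))$, and $\operatorname{dist}(z,\Gamma_k)^2\le\|z\|^2-\operatorname{Re}q_k$. If $k=\mathrm I$, the vector is $\operatorname{Im}B=O\big(\|z\|^{K-2}\big||x_n|^2-|s_n|^2\big|\big)$. In both cases the last term of $Q_k$ gives (11).

Square (11), multiply by $\|z\|^{2m+18}\chi_k$ and sum over $k$. Since $2K-4-d=d-2>0$, we get

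$$T^2\le C\|z\|^{d-2}\|w\|^4R.$$

Thus $|T|\le R+\|w\|^4$ near $0$, which proves (ii).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Write $h=\sum_ph_p(z;w)$, with $h_p$ homogeneous of degree $p$ in $w$. All points $z$ below are close to $0$.

Since $\Psi(z,0)=\Psi_0(z)$, Lemma 6 shows that $h_0$ vanishes on $\{s'=0\}$ and on $\{s=0\}$, hence on every $\Gamma_k$. For $z\in\Gamma_k$ we now have $\operatorname{Re}h_1\le O(\|w\|^2)$, so $h_1(z;\cdot)=0$. Consequently, for $z\in\Gamma_k$ and real $t\to0$,

$$t^2\operatorname{Re}h_2+t^3\operatorname{Re}h_3\le t^2R+t^3\operatorname{Im}(w_0^2B\cdot v)+O(t^4).\tag{12}$$

At $z=0$ this gives $\operatorname{Re}h_2(0;w)\le0$ for all $w$, so $h_2(0;\cdot)=0$. For $z\in\Gamma_k$ and $w\in E_k$ we have $R=0$, so $\operatorname{Re}h_2(z;w)\le0$.

The spaces $E_{\mathrm I}$ and $E_{\mathrm{II}}$ do not depend on $z$. By Lemma 6, $h_2(\cdot\,;w)$ vanishes on $\{s'=0\}$ for $w\in E_{\mathrm I}$, and on $\{s=0\}$ for $w\in E_{\mathrm{II}}$. The complex spans of these two spaces are $\{u=0\}$ and $\{w_0=0\}$. It follows that

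$$h_2(x,0,0;w)=w_0\,H(x)\cdot u$$

for some vector $H(x)$. This expression is odd in $w_0$, and $E_k$ is invariant under $w_0\mapsto-w_0$. Thus $\operatorname{Re}h_2=0$ for $z\in\Gamma_k$, $w\in E_k$ and $k\in\Lambda$. We already know this for $k=\mathrm I$.

Using both signs of $t$ in (12), we obtain

$$\operatorname{Re}h_3=\operatorname{Im}(w_0^2B\cdot v)\qquad(z\in\Gamma_k,\ w\in E_k,\ k\in\Lambda\cup\{\mathrm I\}).$$

Write the part of $h_3$ of degree two in $w_0$ as $iw_0^2(G(z)\cdot u+F(z)\cdot v)$. Comparing the coefficients of $w_0^2$ gives

$$\operatorname{Im}(M_k^TG+F+B)=0\quad\text{on }\Gamma_k,\qquad k\in\Lambda\cup\{\mathrm I\}.$$

For $k=\mathrm I$ this says that $F$ is real on $\Gamma_{\mathrm I}$. Lemma 6, applied to the components of $i(F-F(0))$, shows that $F$ is a real constant on $\{s'=0\}$. Hence $G(x,0,0)$ satisfies (9). ∎

THEOREM 3. *There are an integer $N$ and a computable sequence of real polynomials $\Psi^{(e)}$ on $\mathbf C^N$, with rational coefficients and bounded degree, vanishing at $0$ and strictly plurisubharmonic outside $0$, such that the sets*

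$$\Omega_e^\varepsilon=\{(\zeta,Z)\in\mathbf C\times\mathbf C^N:\operatorname{Re}\zeta+\Psi^{(e)}(Z)+\varepsilon|\zeta|^2\|Z\|^2<0\},\qquad\varepsilon\in\{0,1\},$$

*have the following properties.*

(i) *Near $0$ the boundary is smooth, pseudoconvex and of finite D'Angelo type. For $\varepsilon=1$ it is strongly pseudoconvex there, except at $0$.*

(ii) *The closure of $\Omega_e^\varepsilon$ has a support function at $0$ if and only if $W_e$ is finite.*

(iii) *If $W_e$ is infinite, every germ of a complex hypersurface through $0$, singular or not, enters $\Omega_e^0$.*

*Consequently, for domains of either form, the existence of a support function at the origin is $\Sigma^0_2$-complete, and in particular undecidable.*

*Proof.* Apply Lemma 4 to the systems of Lemma 3 for $\mathcal O$, and let $\Psi^{(e)}$ be the polynomial (10). The format is fixed, so $N,m,K,C_0,\ell$ can be fixed once for all $e$. The sequence is therefore computable, and Lemma 7 gives strict plurisubharmonicity. The three conditions of Lemma 8 hold exactly when $W_e$ is finite.

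(i) The defining function has differential $\operatorname{Re}d\zeta$ at $0$. Its Levi form on $(\xi_0,\xi)$ is

$$\mathcal L\Psi^{(e)}(\xi)+\varepsilon\|\xi_0Z+\zeta\xi\|^2\ge0.$$

Near $0$, a nonzero complex tangent vector has $\xi\ne0$. So the boundary is strongly pseudoconvex where $Z\ne0$ and, if $\varepsilon=1$, also where $\zeta\ne0$. The remaining boundary points lie on a real line, so the boundary contains no complex curve near $0$. A real analytic hypersurface without complex curves is of finite type [5].

(ii), (iii) If $W_e$ is finite, take $h$ from Lemma 8 (ii). Then $f=-\zeta-h(Z)$ satisfies $\operatorname{Re}f\ge\Psi^{(e)}-\operatorname{Re}h\ge0$ on the closure near $0$.

Conversely, let $f$ be a support function. By the open mapping theorem, $\operatorname{Re}f>0$ in $\Omega_e^\varepsilon$ near $0$. Hopf's lemma gives $\partial_\zeta f(0)\ne0$. So the zero set of $f$ is a graph $\zeta=-h(Z)$ which misses $\Omega_e^\varepsilon$. Then $h$ satisfies Lemma 8 (iii), and $W_e$ is finite.

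Finally, suppose that a hypersurface $\{f=0\}$ through $0$ misses $\Omega_e^0$ near $0$. Then $f(\zeta,0)\not\equiv0$. Each root $\zeta_j(Z)$ of its Weierstrass polynomial satisfies $-\operatorname{Re}\zeta_j\le\Psi^{(e)}(Z)$. The mean of the numbers $-\zeta_j(Z)$ is holomorphic and satisfies Lemma 8 (ii). Again $W_e$ is finite.

The last assertion follows from Lemmas 1 (iii) and 2. ∎

COROLLARY 2. *Let $W_e$ be infinite. Then $\Omega_e^0$ has no support function at $0$, but*

$$\{\operatorname{Re}\zeta+\Psi^{(e)}(Z)+\|Z\|^{2\nu}<0\}$$

*has one for every integer $\nu\ge1$. Thus, at a real algebraic pseudoconvex point of finite type, the absence of a support function need not be determined by any finite jet of the boundary.*

*Proof.* By Lemmas 3 and 4, system (3) has a formal solution divisible by $x_n^K$. For a sufficiently high truncation $G$, (9) holds up to $O(\|z\|^{2\nu+1})$. Then (11) holds with this additive error, and the same argument gives $\operatorname{Re}h\le\Psi^{(e)}+O(\|Z\|^{2\nu+1})$. So $-\zeta-h$ is a support function of the perturbed domain. ∎

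The dimension $N$ is large, and we have not estimated it. Theorem 3 does not cover support functions with a strict minimum. Their existence is $\Sigma^0_1$, by the proof of Theorem 1 (ii), and we leave open whether it is decidable for pseudoconvex domains.
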